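\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}

\title{Saturation of Wasserstein Archetypal Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein archetypal analysis, introduced by Craig, Osting, Wang, and Xu, fits to a probability measure the closest uniform distribution on a convex polytope with $k$ vertices. One would expect the fit to keep improving with $k$. We prove that in the plane it stops improving. For every data distribution with a continuous positive density and finite second moment, the best fit among \emph{all} convex bodies is a polygon. The number of its vertices is bounded uniformly over a Wasserstein neighborhood of the distribution, and hence over all large samples from it. This disproves the conjecture that the regular $k$-gon is optimal for the normal distribution for every $k$.

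We also show that every polygon occurs as the best fit of such a density, and that the result is sharp in the dimension: for each $d\geq 3$ there is a continuous positive density whose unique best fit has infinitely many facets. In all dimensions, we bound the dimension of the space of deformations of a minimizer. In particular, no minimizer is smooth, and simplicial minimizers have a bounded number of vertices.
\end{abstract}
\maketitle

\section{Introduction}

Archetypal analysis describes a data set by the vertices of a convex polytope, which are read as the pure types of which the data are mixtures. In the least squares formulation of Cutler and Breiman \cite{CB}, the polytope lies in the convex hull of the data and fills it as the number $k$ of vertices grows. The user therefore has to choose $k$, often by an elbow rule. That formulation also has no population version for distributions of unbounded support \cite{OWXZ}.

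To treat such distributions, Craig, Osting, Wang, and Xu \cite{COWX} proposed \emph{Wasserstein archetypal analysis} (WAA), which compares the data with the uniform measure on the polytope by optimal transport. The number $k$ is again an input. The present work shows that, for planar data with a positive density, WAA determines a finite number of archetypes by itself and leaves any additional vertices unused.

\subsection{Main results}
Throughout, $d\geq2$, and $\PP_2(\R^d)$ is the space of probability measures with finite second moment $M_2$, equipped with the metric
\[
W_2^2(\mu,\nu)=\min_{X\sim\mu,\,Y\sim\nu}\E|X-Y|^2 .
\]
Let $S_\infty$ be the set of convex bodies (compact convex sets with nonempty interior), equipped with the Hausdorff distance. For $k\geq d+1$, let $S_k\subset S_\infty$ consist of the polytopes with at most $k$ vertices. Write $U_\Omega=1_\Omega/|\Omega|$. Given a data distribution $\nu$ and $d+1\leq k\leq\infty$, the problem is to attain
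\begin{equation}\label{WAA}\tag{WAA}
\mathcal E_k(\nu)=\inf_{\Omega\in S_k}W_2(\nu,U_\Omega).
\end{equation}
A body that does so is called a \emph{minimizer for $\nu$ in $S_k$}. Requiring exactly $k$ vertices would not change the infimum. Our hypothesis on the population is
\begin{equation}\label{P}\tag{P}
\mu\in\PP_2(\R^d)\text{ has a density that is bounded and bounded away from zero on every ball.}
\end{equation}
It holds for every continuous positive density with finite second moment, and thus for any element of $\PP_2(\R^d)$ observed with nondegenerate Gaussian noise.

\begin{theorem}[Saturation in two dimensions]\label{t:sat}
Let $d=2$ and let $\mu$ satisfy \eqref{P}. There exist $N<\infty$ and $\delta>0$ such that the following hold for every $\nu\in\PP_2(\R^2)$ with $W_2(\mu,\nu)<\delta$.
\begin{enumerate}[(i)]
\item A minimizer for $\nu$ in $S_\infty$ exists, and each such minimizer is a polygon with at most $N$ vertices.
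\item For every $k\geq N$, we have $\mathcal E_k(\nu)=\mathcal E_\infty(\nu)$, and the minimizers in $S_k$ are exactly the minimizers in $S_\infty$.
\end{enumerate}
In particular, $k\mapsto\mathcal E_k(\nu)$ is eventually constant for all $\nu$ in an open dense subset of $\PP_2(\R^2)$.
\end{theorem}

Some hypothesis is needed: if $\nu$ is uniform on a disk, then $\mathcal E_k(\nu)>0=\mathcal E_\infty(\nu)$ for all finite $k$. The reason that tails change the answer is as follows. Corrugating the boundary of $\Omega$ at a small scale has nearly the same effect on $W_2$ as blurring the edge of $U_\Omega$, and a blurred edge is a better match for a distribution with tails. An optimal body must therefore admit no fine corrugation that preserves convexity. In the plane, only polygons have this property.

No regularity of $\nu$ is assumed in Theorem \ref{t:sat}, so it applies to samples.

\begin{corollary}[Consistency without a choice of $k$]\label{c:cons}
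Let $\mu$ and $N$ be as in Theorem \ref{t:sat}, and let $\mu_n$ be the empirical measure of $n$ iid samples from $\mu$. Almost surely, the following hold.
\begin{enumerate}[(i)]
\item For all large $n$, the set of minimizers for $\mu_n$ in $S_k$ is nonempty, is the same for all $N\leq k\leq\infty$, and consists of polygons with at most $N$ vertices.
\item If $\Omega_n$ is such a minimizer, then every subsequence of $(\Omega_n)$ has a further subsequence that converges to a minimizer for $\mu$ in $S_\infty$.
\end{enumerate}
\end{corollary}

Thus an unpenalized fit over an infinite dimensional class uses a number of parameters that stays bounded as $n\to\infty$. This resembles the self-regularization of the nonparametric maximum likelihood estimator for Gaussian mixtures, which has $O(\log n)$ atoms for subgaussian data on the line \cite{PW}; see \cite{HSW} for higher dimensions. Wasserstein projections onto other shape constrained classes are studied in \cite{MW}.

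On the basis of experiments with $k=3$ and $k=4$, it was conjectured in \cite{COWX} that the minimizer for the standard normal distribution is a regular $k$-gon for each $k$. Proving this is one of the problems listed at the end of that paper. The conjecture is false.

\begin{corollary}[Normal distribution]\label{c:normal}
For the standard normal distribution on $\R^2$, every minimizer in $S_\infty$ is a polygon, so no disk is optimal. For all large $k$, no regular $k$-gon is even a local minimizer in $S_k$.
\end{corollary}

We deduce Theorem \ref{t:sat} from a statement that holds in every dimension. Place the barycenter of $\Omega$ at the origin, let $g_\Omega(y)=\inf\{s>0\colon y\in s\Omega\}$ be its gauge, and define
\[
\Def(\Omega)=\{h\colon\R^d\to\R\text{ positively 1-homogeneous}\ \colon\ g_\Omega\pm th\text{ are convex for some }t>0\}.
\]
This is a vector space. In the plane, its dimension is the number of extreme points of $\Omega$.

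\begin{theorem}[Rigidity of minimizers, in all dimensions]\label{t:rigid}
Let $d\geq2$ and let $\mu$ satisfy \eqref{P}. There exist $N<\infty$ and $\delta>0$ such that
\[
\dim\Def(\Omega)\leq N
\]
whenever $W_2(\mu,\nu)<\delta$, $d+1\leq k\leq\infty$, and $\Omega$ is a minimizer for $\nu$ in $S_k$. In particular, no nonempty open part of $\partial\Omega$ is $C^2$ with positive Gauss curvature, and if $\Omega$ is a simplicial polytope, then it has at most $N$ vertices.
\end{theorem}

For example, the best convex fit to a normal distribution is never an ellipsoid. Our last result shows that Theorem \ref{t:rigid} cannot be improved to a bound on the number of vertices when $d\geq3$, and that $N$ must depend on $\mu$.

\begin{theorem}[Prescribed minimizers, and failure of saturation for $d\geq3$]\label{t:real}
\
\begin{enumerate}[(i)]
\item Every polytope in $S_\infty$ is the unique minimizer in $S_\infty$ for some $\mu\in\PP_2(\R^d)$ with a continuous positive density.
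\item If $d\geq3$, the same is true of a certain convex body with infinitely many facets. For the corresponding measure, $\mathcal E_k(\mu)>\mathcal E_\infty(\mu)$ for every finite $k$.
\end{enumerate}
\end{theorem}

Consequently, the planar convex bodies that are best fits of continuous positive densities are exactly the polygons, and $d=2$ is the only dimension $d\geq2$ in which \eqref{P} implies saturation.

The problem with $k=\infty$ goes back to Cuesta-Albertos, Matr\'an, and Rodr\'iguez-Rodr\'iguez \cite{CMR}, who proved that a minimizer exists for absolutely continuous data; see also Belili and Heinich \cite{BH}. Existence for finite $k$ and absolutely continuous planar data is proved in \cite{COWX}. To our knowledge, the shape of these minimizers has not been described before.

The principle that a concave second variation forces an optimal planar convex set to be a polygon is due to Lachand-Robert and Peletier \cite{LP}, Crouzeix \cite{Cr}, and, in general form, Lamboley and Novruzi \cite{LN}; see also \cite{LNP1}. Its higher dimensional counterparts, vanishing Gauss curvature and finite dimensionality of the space of deformations, appear in \cite{BFL,LNP2}, and a related dimension bound for the isotropic constant appears in \cite{Kipp}. We use this principle, but those theorems do not apply to \eqref{WAA}. In \cite{LN}, for instance, the functional is twice differentiable and is concave in the derivative of the gauge. Our functional has no such term, and for a general $\nu$ its Brenier potential is merely convex. The concavity comes instead from the growth of the transport map near $\partial\Omega$. We detect it by composing the optimal coupling with volume preserving flows, and we estimate the result using only first derivatives of the potential. These are stable under $W_2$ convergence, which is why the bound is uniform in $\nu$.

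Section \ref{s:prelim} collects preliminary lemmas. Theorems \ref{t:sat} and \ref{t:rigid} are proved in Section \ref{s:structure}, the corollaries in Section \ref{s:cons}, and Theorem \ref{t:real} in Section \ref{s:real}. Section \ref{s:disc} lists open questions.

\section{Preliminaries}\label{s:prelim}

We use polar coordinates $y=r\theta$, with $\theta$ in the unit sphere $\Sph$, and write $\|\cdot\|$ for the norm of $L^2(\Sph)$. If $0\in\inte\Omega$, then $\rho_\Omega=1/g_\Omega$ on $\Sph$ is the radial function of $\Omega$. The map $\Omega\mapsto U_\Omega$ is continuous from $S_\infty$ to $\PP_2(\R^d)$, so $\mathcal E_k\downarrow\mathcal E_\infty$. Each $\mathcal E_k$ is $1$-Lipschitz for $W_2$.

By Brenier's theorem \cite[Theorem 2.12]{Vil}, the optimal coupling of $U_\Omega$ and any $\nu\in\PP_2(\R^d)$ is given by the gradient of a convex function $u$ on $\inte\Omega$. Up to a constant, $u$ is the only convex function with $\nabla u\#U_\Omega=\nu$. We call it the Brenier potential.

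We begin with the standard properties of $\Def(\Omega)$. Its elements are differences of convex functions, hence Lipschitz on $\Sph$.

\begin{lemma}\label{l:def}
Let $\Omega\in S_\infty$ have barycenter $0$ and gauge $g$.
\begin{enumerate}[(i)]
\item If $\Omega\in S_k$ and $h\in\Def(\Omega)$, then $\{g+th\leq1\}\in S_k$ for small $|t|$. Moreover, $\dim\Def(\Omega)\leq k$.
\item If $\Omega$ is a simplicial polytope, or if $d=2$, then $\dim\Def(\Omega)$ is the number (possibly infinite) of extreme points of $\Omega$.
\item If a nonempty open part of $\partial\Omega$ is $C^2$ with positive Gauss curvature, then $\dim\Def(\Omega)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear for $k=\infty$. For a polytope, $g$ is linear on the cone over each facet, so $h$ is both convex and concave there, hence linear. Thus $h$ is determined by its values at the vertices, and $\{g+th\leq1\}$ is the convex hull of one point on each ray through a vertex.

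If $\Omega$ is simplicial, arbitrary values at the vertices extend to a function $h$ that is linear on each facet cone. Since $\nabla g$ has a nonzero jump between adjacent cones, $g+th$ is convex for small $|t|$.

If $d=2$, convexity of $g$ means that $\sigma=g''+g$ is a nonnegative measure on the circle. The direction of each extreme point lies in the support of $\sigma$. Given $m$ extreme points, choose disjoint arcs $I_1,\dots,I_m$ of positive $\sigma$-measure. The equation $h''+h=\sum_ic_i1_{I_i}\sigma$ has a periodic solution under two linear conditions on $c\in\R^m$, and the homogeneous equation has a two dimensional space of solutions. All these solutions lie in $\Def(\Omega)$, so $\dim\Def(\Omega)\geq m$. Together with (i), this proves (ii).

In case (iii), every smooth function on $\Sph$ with compact support in the corresponding open set extends to an element of $\Def(\Omega)$.
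\end{proof}

The next lemma is a compactness form of the existence theorem of \cite{CMR}. We include a proof, whose conditional rearrangement step comes from \cite{CMR}; see also \cite{COWX}.

\begin{lemma}\label{l:cpt}
Let $\mu\in\PP_2(\R^d)$ be absolutely continuous.
\begin{enumerate}[(i)]
\item If $W_2(\mu,U_{\Omega_j})\to\mathcal E_\infty(\mu)$, then a subsequence of $(\Omega_j)$ converges to a minimizer for $\mu$ in $S_\infty$.
\item Every $\nu$ sufficiently close to $\mu$ has a minimizer in $S_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Omega_j=b_j+A_jL_j$, where $U_{L_j}$ has mean zero and identity covariance. The bodies $L_j$ lie between two fixed balls \cite[Theorem 4.1]{KLS}, and $b_j$ and $A_j$ are bounded because $M_2(U_{\Omega_j})$ is. Pass to limits $b$, $A$, and $L\in S_\infty$. If $Z\sim U_L$, the law of $Y=b+AZ$ is at distance $\mathcal E_\infty(\mu)$ from $\mu$. It suffices to show that $A$ is invertible.

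Suppose that $Ae=0$ for a unit vector $e$. Put $s=\la Z,e\ra$ and $Z'=Z-se$. Consider any coupling of $X\sim\mu$ and $Z\sim U_L$ for which $(X,Y)$ is optimal. We have $\E|X-b-BZ|^2\geq\mathcal E_\infty(\mu)^2$ for invertible matrices $B$, hence for all $B$, with equality at $B=A$. Differentiating in $B$ gives
\begin{equation}\label{e:orth}
\E[sX]=A\,\E[sZ]=Ae=0 .
\end{equation}

Choose such a coupling with $X$ and $Z$ conditionally independent given $Y$. Let $\pi$ be the orthogonal projection onto $b+A\R^d$. Then $(\pi X,Y)$ is an optimal coupling whose first marginal is absolutely continuous on this affine space, so $Y$ is a function of $\pi X$. Since $\mu$ is absolutely continuous, $X$ is not a function of $\pi X$, and hence not of $Y$. As $Y$ is a function of $Z'$, the following holds conditionally on $Z'$: the variable $s$ is uniform on an interval and independent of $X$, and with positive probability some fixed coordinate $X_i$ is not constant.

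Now recouple $X$ and $s$, conditionally on $Z'$, so that $X_i$ and $s$ are comonotone. This preserves the laws of $Z$ and of $(X,Y)$ and strictly increases $\E[sX_i]$. Since \eqref{e:orth} holds for both couplings, we have a contradiction, which proves (i).

By (i), there is $\delta>0$ such that the bodies with $W_2(\mu,U_\Omega)\leq\mathcal E_\infty(\mu)+3\delta$ lie in a fixed ball and have inradius bounded below. They therefore lie in a compact subset of $S_\infty$. If $W_2(\mu,\nu)<\delta$, every minimizing sequence for $\nu$ eventually lies in this set, which gives (ii).
\end{proof}

Our last lemma is the only place where the local bounds in \eqref{P} are used. It rests on the following consequence of Caffarelli's regularity theory, due in this form to Cordero-Erausquin and Figalli \cite[Corollary 5]{CF}: if $\mu$ satisfies \eqref{P} and $u$ is the Brenier potential from $U_\Omega$ to $\mu$, then $\nabla u\colon\inte\Omega\to\R^d$ is a homeomorphism.

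\begin{lemma}\label{l:steep}
Let $\mu$ satisfy \eqref{P}, let $\nu_j\to\mu$ in $W_2$, and let $\Omega_j\to\Omega$ in $S_\infty$, with $0\in\inte\Omega$. Let $u_j$ be the Brenier potential from $U_{\Omega_j}$ to $\nu_j$.
\begin{enumerate}[(i)]
\item On each compact subset of $\inte\Omega$, the functions $u_j$ are uniformly Lipschitz for large $j$.
\item For every $R$ there is $\lambda<1$ such that $\partial_ru_j\geq R$ on $\inte\Omega_j\setminus\lambda\Omega$ for all large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because the $u_j$ are convex and $\int_{\Omega_j}|\nabla u_j|^2=|\Omega_j|M_2(\nu_j)$ is bounded.

Normalize $u_j(0)=0$. Along any locally uniformly convergent subsequence the gradients converge almost everywhere, so the limit is the Brenier potential $u$ from $U_\Omega$ to $\mu$. Hence $u_j\to u$ locally uniformly. Since $\nabla u$ is a homeomorphism onto $\R^d$, we have $|\nabla u(y)|\to\infty$ as $y\to\partial\Omega$. Fix a closed ball $\overline B_a(0)\subset\inte\Omega$. Monotonicity of $\nabla u$, applied to the points $y$ and $a\nabla u(y)/|\nabla u(y)|$, gives
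\[
\la\nabla u(y),y\ra\geq a|\nabla u(y)|-C .
\]
Thus $\partial_ru\geq R+1$ outside $\lambda_0\Omega$ for some $\lambda_0<1$. Fix $\lambda\in(\lambda_0,1)$. For large $j$, on every ray from the origin, the difference quotient of $u_j$ between $\partial(\lambda_0\Omega)$ and $\partial(\lambda\Omega)$ is at least $R$. Part (ii) follows by convexity.
\end{proof}

\section{Structure of minimizers}\label{s:structure}

We prove a statement about local minimizers, from which Theorems \ref{t:sat} and \ref{t:rigid} follow by compactness.

\begin{proposition}\label{p:main}
Let $\mu$ satisfy \eqref{P}, let $\nu_j\to\mu$ in $W_2$, and let $\Omega_j\to\Omega$ in $S_\infty$. Suppose that, for some $k_j\leq\infty$, the body $\Omega_j\in S_{k_j}$ is a local minimizer of $K\mapsto W_2(\nu_j,U_K)$ on $\{K\in S_{k_j}\colon|K|=|\Omega_j|\}$. Then
\[
\limsup_{j\to\infty}\ \dim\Def(\Omega_j)<\infty .
\]
\end{proposition}

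\begin{proof}
Translating each pair $(\nu_j,\Omega_j)$, we may assume that all the bodies have barycenter $0$. Fix $r_0>0$ with $B_{r_0}(0)\subset\Omega_j\subset B_{1/r_0}(0)$ for all $j$. For a large index $j$, abbreviate
\[
K=\Omega_j,\qquad g=g_K,\qquad\rho=\rho_K,\qquad u=u_j,\qquad\psi(y)=u(y)-|y|^2/2,
\]
where $u_j$ is the Brenier potential from $U_K$ to $\nu_j$ with $u_j(0)=0$. We write $C_0$ for constants that depend only on $d$, $r_0$, and $\sup_jM_2(\nu_j)$. Convexity gives $u(y)\leq\la\nabla u(y),y\ra$ and bounds the subgradients of $u$ at $0$, so
\begin{equation}\label{e:apriori}
\psi\geq-C_0\ \text{ on }\inte K,\qquad\int_K\big(|\psi|+|\nabla\psi|\big)\leq C_0 .
\end{equation}
The radial limit $\bar\psi(\theta)=\lim_{r\uparrow\rho(\theta)}\psi(r\theta)\in[-C_0,\infty]$ exists by convexity. It is integrable, since
\begin{equation}\label{e:trace}
\int_\Sph\rho^d\bar\psi=\int_\Sph\int_0^\rho\partial_r(r^d\psi)\,dr\,d\theta=\int_K\big(d\,\psi+\la\nabla\psi,y\ra\big)\leq C_0 .
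\end{equation}

Let $R>0$ be a large number, to be chosen in terms of $C_0$ and $r_0$. By Lemma \ref{l:steep}, there is $\lambda\in(\frac12,1)$ such that, for all large $j$,
\begin{equation}\label{e:shell}
\partial_r\psi\geq R\quad\text{and}\quad(d-1)r^{-d}\leq(d+1)\rho(\theta)^{-d}\qquad\text{for }r\theta\in\inte K\setminus\lambda\Omega .
\end{equation}
Fix $\lambda<\lambda'<\lambda''<1$ and put $L=\inte(\lambda''\Omega)$. Fix a smooth function $\chi\colon\R^d\to[0,1]$ that is nondecreasing along rays, vanishes on $\lambda\Omega$, and equals $1$ outside $\lambda'\Omega$. Fix also a nonnegative $\zeta\in C_c^\infty(\inte\Omega)$ that equals $1$ on $L$. We take $j$ so large that $\operatorname{supp}\zeta\subset\inte K$. Constants denoted by $C$ may depend on these choices, but not on $j$.

\medskip\noindent\emph{Step 1: Volume preserving flows.}
Let $\xi(y)=y/|y|^d$, which is divergence free away from $0$. We extend functions on $\Sph$ to be constant along rays. If $\beta\in L^2(\Sph)$ has mean zero, then $\beta\la\nabla\chi,\xi\ra$ has compact support in $L$ and integral zero.

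Bogovski\u\i's operator on $L$ is a linear right inverse of the divergence on functions of mean zero. It is bounded from $L^2$ to $H_0^1$, and from $W_0^{1,p}$ to $W_0^{2,p}$ for $1<p<\infty$ \cite[Section III.3]{Gal}. It gives a field $z_\beta$, linear in $\beta$ and zero outside $L$, with
\begin{equation}\label{e:bog}
\dv z_\beta=-\beta\la\nabla\chi,\xi\ra,\qquad\|z_\beta\|_{H^1}\leq C\|\beta\|,\qquad\|z_\beta\|_{W^{1,\infty}}\leq C\|\beta\|_{W^{1,\infty}} .
\end{equation}
For Lipschitz $\beta$, the field
\[
V_\beta=\chi\beta\xi+z_\beta
\]
is Lipschitz and divergence free on $\R^d$, so its flow preserves Lebesgue measure. Outside $L$ the flow is radial and increases $r^d/d$ at the rate $\beta(\theta)$. If $\beta$ is uniformly small, trajectories that start outside $K$ stay outside $L$ up to time one. Taking complements, we see that the time one map sends $K$ onto
\begin{equation}\label{e:image}
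\{r\theta\colon r^d\leq\rho(\theta)^d+d\,\beta(\theta)\}.
\end{equation}

\medskip\noindent\emph{Step 2: A second order optimality condition.}
Let $h\in\Def(K)$, and suppose that $\beta=-\rho^{d+1}h$ has mean zero on $\Sph$. Let $K_t$ be the dilate of $\{g+th\leq1\}$ that has volume $|K|$. By Lemma \ref{l:def}, $K_t\in S_{k_j}$ for small $|t|$. The function $\beta_t=(\rho_{K_t}^d-\rho^d)/d$ has mean zero. Expanding $(g+th)^{-d}$ gives $\beta_t=t\beta+t^2\gamma+O(t^3)$ in $W^{1,\infty}(\Sph)$, where
\begin{equation}\label{e:gamma}
2\gamma=(d+1)\rho^{-d}\beta^2-c\rho^d,\qquad 0\leq c=(d+1)\frac{\int_\Sph\rho^{-d}\beta^2}{\int_\Sph\rho^d}\leq C_0\|\beta\|^2 .
\end{equation}
Let $\Phi_t$ be the time one map of $V_{\beta_t}$. By \eqref{e:image}, $\Phi_t\#U_K=U_{K_t}$, so $(\nabla u,\Phi_t)\#U_K$ couples $\nu_j$ and $U_{K_t}$. Local minimality gives $\int_K|\nabla u-y|^2\leq\int_K|\nabla u-\Phi_t|^2$, that is,
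\begin{equation}\label{e:compare}
2\int_K\la\nabla\psi,\Phi_t(y)-y\ra\leq\int_K|\Phi_t(y)-y|^2 .
\end{equation}
At each point of differentiability of $V_\beta$,
\[
\frac{\Phi_t(y)+\Phi_{-t}(y)-2y}{t^2}\longrightarrow2V_\gamma+(DV_\beta)V_\beta=2V_\gamma+\dv(V_\beta\otimes V_\beta)\qquad(t\to0).
\]
These quotients are uniformly bounded, since $V_\beta$ is Lipschitz. Add \eqref{e:compare} for $t$ and $-t$, and divide by $2t^2$. As $\nabla\psi\in L^1(K)$, dominated convergence yields
\begin{equation}\label{e:second}
\int_K\big\la\nabla\psi,\,2V_\gamma+\dv(V_\beta\otimes V_\beta)\big\ra\leq\int_K|V_\beta|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: The main terms.}
Write $v=\chi\beta\xi$ and $z=z_\beta$. The left side of \eqref{e:second} is $I_1+I_2+I_3$, where
\begin{gather*}
I_1=\int_K\la\nabla\psi,2V_\gamma\ra,\qquad I_2=\int_K\la\nabla\psi,\dv(v\otimes v)\ra,\\
I_3=\int_K\la\nabla\psi,\dv(v\otimes z+z\otimes v+z\otimes z)\ra .
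\end{gather*}
In $I_1$, we integrate the term containing $z_\gamma$ by parts. Using \eqref{e:trace} and \eqref{e:gamma}, we find
\[
I_1=\int_\Sph2\gamma\int_0^\rho\partial_r(\chi\psi)\,dr\,d\theta=\int_\Sph2\gamma\bar\psi\geq(d+1)\int_\Sph\beta^2\rho^{-d}\bar\psi-C_0\|\beta\|^2 .
\]
Since $\xi$ is divergence free and $\beta$ is constant along rays, $\dv(v\otimes v)=\beta^2r^{1-d}\partial_r(\chi^2r^{1-d})\,\theta$. No derivative of $\beta$ appears, and
\[
I_2=\int_\Sph\beta^2\int_0^\rho\partial_r\psi\,\Big(r^{1-d}\partial_r(\chi^2)-(d-1)r^{-d}\chi^2\Big)\,dr\,d\theta .
\]
The integrand vanishes on $\lambda\Omega$. By \eqref{e:shell} and then \eqref{e:apriori}, the inner integral is at least
\[
Rr_0^{d-1}-(d+1)\rho^{-d}\int_{\lambda\rho_\Omega}^\rho\partial_r\psi\,dr\geq Rr_0^{d-1}-(d+1)\rho^{-d}\bar\psi-C_0 .
\]
The terms containing $\bar\psi$, for which we have no pointwise upper bound, cancel in the sum:
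\begin{equation}\label{e:gain}
I_1+I_2\geq(Rr_0^{d-1}-C_0)\|\beta\|^2 .
\end{equation}

\medskip\noindent\emph{Step 4: The remainder.}
The distributional Hessian $D^2u$ is a positive semidefinite matrix valued measure. Hence
\[
Q(a,b)=\int\zeta\,(a\otimes b):D^2u=-\int\la\nabla u,\dv(\zeta\,a\otimes b)\ra
\]
is a nonnegative symmetric bilinear form on Lipschitz fields. By Lemma \ref{l:steep}(i), $|\nabla u|\leq C$ on $\operatorname{supp}\zeta$. As in Step 3, $\dv(\zeta\,v\otimes v)$ is $\beta^2$ times a fixed smooth field. Therefore
\[
Q(v,v)\leq C\|\beta\|^2,\qquad Q(z,z)\leq C\|z\|_{L^2}\|z\|_{H^1}\leq C\|z\|_{L^2}\|\beta\| .
\]
Suppose now that
\begin{equation}\label{e:highfreq}
\|z_\beta\|_{L^2}\leq\eta\|\beta\|
\end{equation}
for some $\eta\in(0,1)$. Since $I_3=-2Q(v,z)-Q(z,z)+\int\la2v+z,z\ra$, the Cauchy--Schwarz inequality for $Q$ gives $|I_3|\leq C\sqrt\eta\,\|\beta\|^2$. Also $\int_K|V_\beta|^2\leq C_0\|\beta\|^2$, because $v$ vanishes on $B_{r_0/2}(0)$. Combining these bounds with \eqref{e:second} and \eqref{e:gain}, we obtain
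\[
\big(Rr_0^{d-1}-C_0-C\sqrt\eta\big)\|\beta\|^2\leq0 .
\]
Choose first $R$ and then $\eta$, both independent of $j$, so that the first factor is positive. Then \eqref{e:highfreq} forces $\beta=0$.

\medskip\noindent\emph{Step 5: Counting dimensions.}
By \eqref{e:bog} and Rellich's theorem, $\beta\mapsto z_\beta$ is a compact operator from the mean zero functions in $L^2(\Sph)$ to $L^2(L;\R^d)$. It does not depend on $j$. Hence there is a subspace $\mathcal H\subset L^2(\Sph)$ of finite codimension, independent of $j$, whose elements have mean zero and satisfy \eqref{e:highfreq}. We have shown that the injective linear map $h\mapsto-\rho^{d+1}h$ sends no nonzero element of $\Def(K)$ into $\mathcal H$. Thus $\dim\Def(\Omega_j)\leq\operatorname{codim}\mathcal H$ for all large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rigid}]
If the bound fails, there are $\nu_j\to\mu$ and minimizers $\Omega_j$ for $\nu_j$ in $S_{k_j}$ with $\dim\Def(\Omega_j)\geq j$. By Lemma \ref{l:def}(i), $k_j\geq j$, so
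\[
W_2(\mu,U_{\Omega_j})\leq\mathcal E_{k_j}(\mu)+2W_2(\mu,\nu_j)\to\mathcal E_\infty(\mu).
\]
By Lemma \ref{l:cpt}, a subsequence of $(\Omega_j)$ converges in $S_\infty$. This contradicts Proposition \ref{p:main}. The remaining assertions follow from Lemma \ref{l:def}(ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sat}]
Take $N$ and $\delta$ from Theorem \ref{t:rigid}, and decrease $\delta$ so that Lemma \ref{l:cpt}(ii) applies. A minimizer for $\nu$ in $S_\infty$ then exists, and by Lemma \ref{l:def}(ii) each such minimizer belongs to $S_N$. This is (i), and (ii) follows because $S_N\subset S_k\subset S_\infty$. Finally, convolution with Gaussians shows that the measures satisfying \eqref{P} are dense in $\PP_2(\R^2)$.
\end{proof}

\begin{remark}[Regularized problem]
The R\'enyi entropy penalty of \cite{COWX} depends only on $|\Omega|$, and Proposition \ref{p:main} compares only bodies of equal volume. For a fixed penalty and $\nu$ near $\mu$, comparison with one simplex shows that the penalized minimizers have bounded second moments and volume bounded below, uniformly in $k$. They therefore lie in a compact subset of $S_\infty$, and Theorem \ref{t:rigid} holds for them too, with $N$ and $\delta$ depending on the penalty.
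\end{remark}

\section{Consistency and the normal distribution}\label{s:cons}

\begin{proof}[Proof of Corollary \ref{c:cons}]
By the law of large numbers, $W_2(\mu_n,\mu)\to0$ almost surely. Part (i) then follows from Theorem \ref{t:sat}. Since $W_2(\mu,U_{\Omega_n})\leq\mathcal E_\infty(\mu)+2W_2(\mu_n,\mu)$, part (ii) follows from Lemma \ref{l:cpt}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:normal}]
Let $\mu=\mathcal N(0,I)$. The first assertion is a case of Theorem \ref{t:sat}. For the second, write a regular $k$-gon as $b+sP_k$, where $s>0$ and $P_k$ is inscribed in the unit circle. Then
\[
W_2^2(\mu,U_{b+sP_k})=2+|b|^2-2sc_k+s^2M_2(U_{P_k}),\qquad c_k=\max_{X\sim\mu,\,Z\sim U_{P_k}}\E\la X,Z\ra .
\]
A local minimizer must have $b=0$ and $s=c_k/M_2(U_{P_k})$. As $k\to\infty$, this ratio tends to the corresponding positive ratio for the unit disk. If regular $k$-gons were local minimizers for infinitely many $k$, they would therefore converge to a disk. Their deformation spaces have dimension $k$, which contradicts Proposition \ref{p:main}.
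\end{proof}

\section{Prescribed minimizers}\label{s:real}

We now prove Theorem \ref{t:real}. Section \ref{s:structure} shows that tails reward fine oscillations of the boundary. To make a given body optimal, we need a linear term in the energy that penalizes all such oscillations of a convex competitor.

\subsection{A sufficient condition}
Fix $\Omega\in S_\infty$ with $0\in\inte\Omega$. For $K\in S_\infty$ with $0\in\inte K$, put $h_K=g_K-g_\Omega$.

\begin{definition}\label{d:pinned}
The body $\Omega$ is \emph{pinned} if there is $w\in C^2(\Sph)$ such that $D(K)=\int_\Sph wh_K$ is nonnegative for all such $K$ and, for every sequence $K\to\Omega$ with $K\neq\Omega$, the functions
\[
\frac{h_K}{\|h_K\|+D(K)^{1/2}}
\]
form a relatively compact subset of $L^2(\Sph)$.
\end{definition}

\begin{proposition}\label{p:pinned}
If $\Omega$ is pinned, there is $\mu\in\PP_2(\R^d)$ with a continuous positive density such that
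\begin{equation}\label{e:growth}
W_2^2(\mu,U_K)\geq W_2^2(\mu,U_\Omega)+\tfrac12W_2^2(U_K,U_\Omega)\qquad\text{for all }K\in S_\infty .
\end{equation}
\end{proposition}

\begin{proof}
By a \emph{competitor} we mean a body $K$ together with a coupling of $Y_0\sim U_\Omega$ and $Y\sim U_K$. For a competitor, and a function $a$ with $\nabla a\in L^2(\Omega)$, set
\[
\tau^2=\E|Y-Y_0|^2,\qquad\Lambda(a)=\E\la\nabla a(Y_0),Y-Y_0\ra .
\]
By the Cauchy--Schwarz inequality and Taylor's formula,
\begin{equation}\label{e:Lambda}
|\Lambda(a)|\leq C\tau\|\nabla a\|_{L^2(\Omega)},\qquad\Lambda(a)=\E a(Y)-\E a(Y_0)+O_a(\tau^2)\quad\text{if }a\in C_c^2(\R^d).
\end{equation}
We will construct a function $a$ whose gradient blows up at $\partial\Omega$ and which satisfies $\Lambda(a)\leq C\tau^2$ for all competitors.

\medskip\noindent\emph{Step 1: Compactness of competitors.}
Lemma \ref{l:cpt}(i), applied to $U_\Omega$, shows that $K\to\Omega$ as $\tau\to0$. Fix $\tau_0>0$ such that $\tau\leq\tau_0$ implies $\frac12\Omega\subset K\subset2\Omega$. In Steps 1 and 2 we assume $\tau\leq\tau_0$, and we write
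\[
h=h_K,\qquad t^2=D(K)+\tau^2 .
\]
Fix $b\in C_c^\infty(\inte\frac12\Omega)$ with integral one. For $\omega\in C^2(\Sph)$, choose $\varphi_\omega\in C_c^2(\R^d)$ that equals $r^{-d-1}\omega(\theta)$ on $2\Omega\setminus\frac12\Omega$ and satisfies $\int_\Omega\varphi_\omega=0$. Integration in polar coordinates gives $\int_K\varphi_\omega=-\int_\Sph\omega h$. Thus
\begin{equation}\label{e:test}
\Lambda(b)=\frac1{|K|}-\frac1{|\Omega|}+O(\tau^2),\qquad\Lambda(\varphi_\omega)=-\frac1{|K|}\int_\Sph\omega h+O_\omega(\tau^2).
\end{equation}
By \eqref{e:Lambda}, it follows that $|K|-|\Omega|=O(\tau)$ and $\int_\Sph\omega h=O_\omega(\tau)$. In particular, $t\to0$ as $\tau\to0$.

We claim that $h/t$ is relatively compact in $L^2(\Sph)$ along any sequence with $0<\tau\to0$. By Definition \ref{d:pinned}, it suffices to show that $\|h\|=O(t)$. If not, then $t=o(\|h\|)$ along a subsequence, and along a further subsequence $h/\|h\|$ converges to a unit vector. This vector is orthogonal to every $\omega\in C^2(\Sph)$, which is impossible.

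\medskip\noindent\emph{Step 2: Thin boundary layers.}
We use a version of Lieberman's regularized distance \cite{Lie}. Let $\phi$ be a smooth probability density supported in the ball of radius $1/(2\operatorname{Lip}g_\Omega)$ about $0$. The function
\[
(y,s)\mapsto s+\int g_\Omega(y+sx)\phi(x)\,dx
\]
is convex, Lipschitz, and smooth for $s\neq0$, and its slope in $s$ is at least $\frac12$. Let $\ell(y)$ be the value of $s$ at which it equals $1$. Then $\ell$ is concave and Lipschitz on $\R^d$, zero on $\partial\Omega$, and positive and smooth in $\inte\Omega$.

Let $\sigma\colon\R\to\R$ be smooth and convex, constant on $(-\infty,-2]$, and equal to the identity on $[-1,\infty)$. For $s>0$, define
\[
v_s=s\,\sigma(-\ell/s),\qquad\tilde v_s=v_s-b\int_\Omega v_s .
\]
The functions $v_s$ are convex and uniformly Lipschitz on $\R^d$, and they vanish on $\partial\Omega$. Moreover, $|v_s|\leq2s$ on $\Omega$, and $\|\nabla v_s\|_{L^2(\Omega)}\to0$ as $s\to0$.

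\smallskip
\noindent\textbf{Claim.} \emph{For every $\eta>0$ and all sufficiently small $s$, every competitor with $\tau\leq\tau_0$ satisfies $\Lambda(\tilde v_s)\leq\eta t^2$.}
\smallskip

Suppose instead that $\Lambda(\tilde v_s)>\eta t^2$ for a sequence $s\to0$ and corresponding competitors. By \eqref{e:Lambda}, $0<\tau\leq C\|\nabla\tilde v_s\|_{L^2(\Omega)}/\eta\to0$. By Step 1, we may assume that $h/t\to H_0$ in $L^2(\Sph)$. Fix $H\in C^\infty(\Sph)$. Let $V$ be a smooth field, parallel to $y$ and compactly supported in $\R^d\setminus\{0\}$, that equals $-H(\theta)r^2\theta$ on $2\Omega\setminus\frac12\Omega$. By convexity of $v_s$,
\begin{equation}\label{e:layer}
\Lambda(v_s)\leq\E v_s(Y-tV(Y))-\E v_s(Y_0)+t\,\E\la\nabla v_s(Y_0),V(Y)\ra .
\end{equation}

The variable $Y-tV(Y)$ has density $|K|^{-1}(1+t\dv V+O(t^2))$ on a star-shaped set $K'$ with radial function $\rho'=\rho_K+tH\rho_K^2$. Since $\rho_K-\rho_\Omega=-h\rho_K\rho_\Omega$, we have $(\rho'-\rho_\Omega)/t\to\rho_\Omega^2(H-H_0)$ in $L^2(\Sph)$. Also $|v_s(r\theta)|\leq C|r-\rho_\Omega(\theta)|$, so $\int_{K'\triangle\Omega}|v_s|\leq C\|\rho'-\rho_\Omega\|^2$. Hence, with $C$ independent of $H$,
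\[
\E v_s(Y-tV(Y))\leq\frac1{|K|}\int_\Omega v_s\,(1+t\dv V)+Ct^2\|H-H_0\|^2+o(t^2).
\]
In the last term of \eqref{e:layer}, replacing $V(Y)$ by $V(Y_0)$ costs $O(t\tau\|\nabla v_s\|_{L^2(\Omega)})=o(t^2)$. After this replacement the term equals $-t|\Omega|^{-1}\int_\Omega v_s\dv V$, because $v_s=0$ on $\partial\Omega$. Since $|K|-|\Omega|=O(t)$ and $v_s\to0$ uniformly on $\Omega$, we obtain
\[
\Lambda(v_s)\leq\Big(\frac1{|K|}-\frac1{|\Omega|}\Big)\int_\Omega v_s+Ct^2\|H-H_0\|^2+o(t^2).
\]
By \eqref{e:test}, this says that $\Lambda(\tilde v_s)\leq Ct^2\|H-H_0\|^2+o(t^2)$. Taking $H$ close to $H_0$ gives a contradiction and proves the Claim.

\medskip\noindent\emph{Step 3: The measure.}
For $i\geq1$, choose $s_i$ so small that $s_i+\|\nabla v_{s_i}\|_{L^2(\Omega)}\leq2^{-i}$ and the Claim holds with $\eta=2^{-i}/|2\Omega|$. On $\Omega$, define
\[
a=\varphi_w+\sum_{i\geq1}\tilde v_{s_i} .
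\]
If $\tau\leq\tau_0$, then \eqref{e:test}, $D(K)\geq0$, and $|K|\leq|2\Omega|$ give
\[
\Lambda(a)\leq-\frac{D(K)}{|K|}+O(\tau^2)+\frac{D(K)+\tau^2}{|2\Omega|}\leq C\tau^2 .
\]
For $\tau>\tau_0$, the bound $\Lambda(a)\leq C\tau^2$ follows from \eqref{e:Lambda}.

The function $a$ is the sum of an element of $C_c^2(\R^d)$ and the convex function $\sum_iv_{s_i}$. The latter is smooth in $\inte\Omega$, since locally all but finitely many of its terms are constant. Its gradient has norm $|\nabla\ell|\sum_i\sigma'(-\ell/s_i)$. This tends to infinity at $\partial\Omega$, because $|\nabla\ell|$ is bounded below near $\partial\Omega$ by concavity.

Let $u=|y|^2/2+\kappa a$, with $\kappa>0$ so small that $D^2u\geq I/2$ and $2\kappa\Lambda(a)\leq\tau^2/2$ for all competitors. Then $\nabla u\colon\inte\Omega\to\R^d$ is an injective, proper, local $C^1$ diffeomorphism, hence a diffeomorphism onto $\R^d$. So $\mu=\nabla u\#U_\Omega$ has a continuous positive density, and $M_2(\mu)<\infty$ because $\nabla a\in L^2(\Omega)$. Given $K$, let $(X,Y)$ be an optimal coupling of $\mu$ and $U_K$, and put $Y_0=(\nabla u)^{-1}(X)$. Since $X-Y_0=\kappa\nabla a(Y_0)$,
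\[
W_2^2(\mu,U_K)=\E|X-Y_0|^2+\tau^2-2\kappa\Lambda(a)\geq W_2^2(\mu,U_\Omega)+\tau^2/2 ,
\]
which proves \eqref{e:growth}.
\end{proof}

\subsection{Example 1: Polytopes}
We build the weight $w$ one facet at a time.

\begin{lemma}\label{l:facet}
Let $F$ be a convex body in $\R^{d-1}$, and let $p$ be continuous and positive on $F$. There is $\omega_F\in C_c^\infty(\inte F)$ such that $D_F(G)=\int_F(p-\omega_F)G$ vanishes on affine functions and the following hold.
\begin{enumerate}[(i)]
\item Every convex $G\colon\R^{d-1}\to\R$ has an affine minorant $a$ with $D_F(G)\geq\frac12\int_Fp\,(G-a)$.
\item Let convex functions $G_i$ converge uniformly on $F$ to an affine function $a_0$. If $t_i>0$ and $\|G_i-a_0\|_{L^2(F)}^2+D_F(G_i)=O(t_i^2)$, then $(G_i-a_0)/t_i$ is relatively compact in $L^2(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0\in\inte F$ be the barycenter of $p1_F$, and fix $B_{2r}(x_0)\subset F$. Let $\omega_F\geq0$ be smooth, radial about $x_0$, supported in $B_{\eta r}(x_0)$, and of the same mass as $p1_F$. Then $D_F$ vanishes on affine functions. Let $a$ support $G$ at $x_0$. As $G-a$ is convex, nonnegative, and zero at $x_0$,
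\[
\sup_{B_{\eta r}(x_0)}(G-a)\leq\eta\sup_{B_r(x_0)}(G-a)\leq C\eta\int_Fp\,(G-a).
\]
This gives (i) for small $\eta$.

In (ii), the supporting functions $a_i$ at $x_0$ converge to $a_0$. Hence
\[
\|G_i-a_i\|_{L^2(F)}^2\leq C\|G_i-a_i\|_{L^\infty(F)}D_F(G_i)=o(t_i^2).
\]
The remaining part $(a_i-a_0)/t_i$ is bounded in a finite dimensional space.
\end{proof}

Let $F$ be a compact section of the cone over a facet of $\Omega$ by a hyperplane at distance $c_F>0$ from the origin. On $F$, the gauge $g_\Omega$ is affine and $g_K$ is convex. If $w$ is homogeneous of degree $-d-1$, the integral of $wh_K$ over the part of $\Sph$ in this cone equals $c_F\int_Fwh_K$. We will take
\begin{equation}\label{e:weight}
w=p-\sum_F\omega_F,\qquad\text{so that}\qquad D(K)=\sum_Fc_FD_F(g_K),
\end{equation}
where there is one section $F$ for each facet, and $p$ and $\omega_F$ are homogeneous of degree $-d-1$. Every term in the second sum is nonnegative.

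\begin{proof}[Proof of Theorem \ref{t:real}(i)]
Translate the polytope so that $0$ is an interior point, and use \eqref{e:weight} with $p(y)=|y|^{-d-1}$. There are finitely many facets, so Lemma \ref{l:facet} shows that the polytope is pinned. Now apply Proposition \ref{p:pinned}.
\end{proof}

\subsection{Example 2: A body with infinitely many facets}
Let $m=d-1\geq2$. The facets of our example come in generations that shrink to a point. Each facet borders at least two facets of the previous generation, and these two borders determine its position. This cannot happen for the sides of a polygon.

\medskip\noindent\emph{Construction.}
Let $e_0,\dots,e_m\in\R^m$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\max_j\la x,e_j\ra\geq|x|/m$. Let $0<\lambda<1/(8m)$ be small, to be fixed in terms of $m$ alone, and put $\e=\lambda^{m+4}$. For $q\in\mathbb Z$ and $0\leq j\leq m$, define
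\[
f_{q,j}(x)=\e^q\big(\la(-\lambda)^{-q}x,e_j\ra-\lambda\big),\qquad f=\sup_{q,j}f_{q,j},\qquad F_{q,j}=\{f=f_{q,j}\}.
\]
Locally uniformly, $f_{q,j}\to0$ as $q\to\infty$ and $f_{q,j}\to-\infty$ as $q\to-\infty$. Thus $f$ is a finite convex function. It vanishes at $0$ and is positive elsewhere, so the convex cells $F_{q,j}$ cover $\R^m\setminus\{0\}$. Also,
\[
f(-\lambda x)=\e f(x),\qquad F_{q,j}=(-\lambda)^qF_{0,j}.
\]
On $F_{0,j}$ we have $f_{0,j}>0$ and $|x|\geq\max_if_{-1,i}(x)\geq(\lambda/\e)(|x|/m-1)$. Therefore
\begin{equation}\label{e:cells}
F_{q,j}\subset\{\lambda^{q+1}<|x|\leq2m\lambda^q\}.
\end{equation}
We write $\mathcal B_q=\{|x|\leq2m\lambda^q\}$.

Next we locate some common borders. The simplex $\{x\colon\la x,e_l\ra\geq-1\text{ for all }l\}$ has vertices $me_j$. For $i\neq j$, choose a point $x_{ij}$ close to $me_j$ in the relative interior of its facet $\{\la x,e_i\ra=-1\}$. Choose $r_1=r_1(m)>0$ so that on $B_{4r_1}(x_{ij})$ we have
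\[
|x|<2m,\qquad\la x,e_j\ra>1,\qquad\la x,e_j\ra>\la x,e_l\ra\ \ (l\neq j),\qquad\la x,e_l\ra>-1\ \ (l\neq i).
\]
On this ball, for small $\lambda$, we have $f_{0,j}>\frac12$ and $f_{0,j}>f_{0,l}$ for $l\neq j$. The functions $f_{q,l}$ with $q\geq1$ are $O(\e/\lambda)$, and those with $q\leq-1$, other than $f_{-1,i}$, are negative. So $f=\max(f_{0,j},f_{-1,i})$ there.

As $\lambda\to0$, the hyperplane $\{f_{0,j}=f_{-1,i}\}$ converges to $\{\la x,e_i\ra=-1\}$. Let $\Delta_{ij}$ be the $(m-1)$-dimensional disk of radius $r_1$ in this hyperplane, centered at the projection of $x_{ij}$. For small $\lambda$, the two right cylinders of height $r_1$ with base $\Delta_{ij}$ lie in $F_{0,j}$ and $F_{-1,i}$, respectively. Because $m\geq2$, for each $j$ there are at least two such disks, and they converge to disks in distinct hyperplanes. Hence there is $C_m$, \emph{independent of small $\lambda$}, such that
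\begin{equation}\label{e:twoborders}
\sup_{\mathcal B_0}|\alpha|\leq C_m\max_{i\neq j}\sup_{\Delta_{ij}}|\alpha|\qquad\text{for every affine }\alpha\text{ and every }j.
\end{equation}
Put $M=2C_m+1$. Fix $\lambda$ so small that all of the above holds and $M^2\lambda^m\leq\frac12$.

Write points of $\R^d$ as $(x,s)\in\R^m\times\R$, and let $L_{q,j}$ be the linear form with $L_{q,j}(x,1)=1+f_{q,j}(x)$. Define $\Omega$ by its gauge,
\begin{equation}\label{e:body}
g_\Omega(x,s)=\max\Big\{|x_1|,\dots,|x_m|,\ -s,\ \sup_{q\geq0,\,j}L_{q,j}(x,s)\Big\}.
\end{equation}
Since $L_{q,j}(x,s)\to s$ as $q\to\infty$, this is the gauge of a convex body contained in $[-1,1]^d$. By \eqref{e:cells}, $g_\Omega(x,1)=1+f(x)$ for $|x|\leq1$. So for $q\geq1$, the sets $F_{q,j}\times\{1\}$ are sections of the cones over distinct facets of $\Omega$. Off the ray through the point $(0,1)$, one of the linear forms in \eqref{e:body} attains the supremum. Thus $\partial\Omega$ consists of these facets, the point $(0,1)$, and finitely many other facets, none of which contains $(0,1)$.

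\begin{proposition}\label{p:example}
The body $\Omega$ defined by \eqref{e:body} is pinned.
\end{proposition}

\begin{proof}
Let $p$ be smooth on $\R^d\setminus\{0\}$, homogeneous of degree $-d-1$, and positive off the ray through $(0,1)$, with $p(x,1)=|x|^4$ for $|x|\leq1$. Define $w$ by \eqref{e:weight}, choosing the functions of Lemma \ref{l:facet} so that $\omega_{F_{q+1,j}}(-\lambda x)=\lambda^4\omega_{F_{q,j}}(x)$ for $q\geq1$. Then $w$ is smooth off that ray, and $w(-\lambda x,1)=\lambda^4w(x,1)$ for small $x$. Hence $w\in C^2(\Sph)$, and $D\geq0$ by \eqref{e:weight}.

Consider a sequence $K\to\Omega$ with $K\neq\Omega$, and put $t=\|h_K\|+D(K)^{1/2}$, so that $t\to0$. Let $G(x)=g_K(x,1)-1$ and $h=G-f$. Then $h(x)=h_K(x,1)$ for $|x|\leq1$. By Lemma \ref{l:facet}(ii), $h_K/t$ is relatively compact in $L^2$ over any finite union of facets. It therefore suffices to prove that, for each $q_0\geq2$ and all sufficiently small $t$,
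\begin{equation}\label{e:tail}
\sum_{q\geq q_0}\sum_j\int_{F_{q,j}}h^2\leq C2^{-q_0}t^2 .
\end{equation}
Here and below, $C$ may depend on $m$ and $\lambda$, but not on $K$, $q$, or $q_0$.

For $q\geq1$, let $a_{q,j}\leq G$ be the affine minorant given by Lemma \ref{l:facet}(i) on $F_{q,j}$, and set
\[
\alpha_{q,j}=a_{q,j}-f_{q,j},\qquad A_q=\max_j\sup_{\mathcal B_q}|\alpha_{q,j}|,\qquad J_q=\lambda^{-mq}\sum_j\int_{F_{q,j}}(G-a_{q,j}).
\]
On $F_{q,j}$ we have $h=\alpha_{q,j}+(G-a_{q,j})$ and $p\geq\lambda^{4q+4}$. Let $q_*$ be the largest integer with $\e^{q_*}\geq t$. For small $t$ we have $q_*\geq q_0$. By \eqref{e:weight},
\begin{equation}\label{e:J}
J_q\leq C\e^{-q}t^2\leq Ct\qquad(1\leq q\leq q_*).
\end{equation}
Since all norms on affine functions are equivalent, we also have $A_1\leq C(\|h_K\|+J_1)\leq Ct$.

\medskip\noindent\emph{Step 1: The affine parts.}
Let $2\leq q\leq q_*$ and $i\neq j$. Consider the affine function
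\[
b(x)=(a_{q-1,i}-a_{q,j})((-\lambda)^qx)=\e^q(f_{-1,i}-f_{0,j})(x)+(\alpha_{q-1,i}-\alpha_{q,j})((-\lambda)^qx),
\]
and put $\Gamma=\sup_{\Delta_{ij}}|b|$. The first term on the right vanishes on $\Delta_{ij}$, and $|\nabla b|\leq C(\e^q+A_{q-1}+A_q)$. Both $a_{q-1,i}$ and $a_{q,j}$ lie below $G$ everywhere, so
\[
\int_{F_{0,j}}b_++\int_{F_{-1,i}}b_-\leq CJ,\qquad J:=J_{q-1}+J_q .
\]
On a fixed fraction of $\Delta_{ij}$, the function $b$ has one sign and $|b|\geq\Gamma/2$. It keeps this sign, with $|b|\geq\Gamma/4$, up to normal distance $\min\{r_1,\Gamma/(4|\nabla b|)\}$ on both sides. Thus $\Gamma\min\{1,\Gamma/|\nabla b|\}\leq CJ$, and \eqref{e:J} gives
\[
\Gamma\leq CJ+C\sqrt{J|\nabla b|}\leq Ct+C\sqrt{t(A_{q-1}+A_q)}\leq Ct+\frac{A_{q-1}+A_q}{2C_m}.
\]
On $\Delta_{ij}$ we have $|\alpha_{q,j}((-\lambda)^qx)|\leq A_{q-1}+\Gamma$. Applying \eqref{e:twoborders}, we get
\[
A_q\leq C_mA_{q-1}+\tfrac12(A_{q-1}+A_q)+Ct,
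\]
that is, $A_q\leq MA_{q-1}+Ct$. Hence
\begin{equation}\label{e:A}
A_q\leq CM^qt\qquad(1\leq q\leq q_*).
\end{equation}

\medskip\noindent\emph{Step 2: The nonaffine parts.}
For a convex function $G$, the supremum of $|G|$ on $\{|x|\leq r\}$ is at most a dimensional constant times the average of $|G|$ on $\{2r<|x|<4r\}$. Indeed, the upper bound on $G$ follows from subharmonicity, and the lower bound follows by averaging $G(x)\geq3G(y)-2G((3y-x)/2)$ over $2r<|y|<7r/3$.

Take $r=2m\lambda^q$. By \eqref{e:cells}, this annulus is covered by the cells $F_{q-1,j}$, and on them $0\leq f\leq C\e^q$. From \eqref{e:J} and \eqref{e:A} we obtain
\begin{equation}\label{e:sup}
\sup_{\mathcal B_q}|G|\leq C(\e^q+A_{q-1}+J_{q-1})\leq C(\e^q+M^qt)\qquad(2\leq q\leq q_*+1).
\end{equation}
For $2\leq q\leq q_*$, this gives $0\leq G-a_{q,j}\leq CM^q\e^q$ on $F_{q,j}$, so
\[
\sum_j\int_{F_{q,j}}h^2\leq C\lambda^{mq}\big(A_q^2+M^q\e^qJ_q\big)\leq C\lambda^{mq}M^{2q}t^2\leq C2^{-q}t^2 .
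\]
All later cells lie in $\mathcal B_{q_*+1}$. Since $\e^{q_*+1}<t$, \eqref{e:sup} gives $|h|\leq CM^{q_*}t$ on this ball, so these cells contribute at most $C2^{-q_*}t^2$ in total. Summing proves \eqref{e:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:real}(ii)]
By Propositions \ref{p:example} and \ref{p:pinned}, the body \eqref{e:body} is the unique minimizer in $S_\infty$ for some $\mu$ with a continuous positive density. Suppose that $\mathcal E_k(\mu)=\mathcal E_\infty(\mu)$ for a finite $k$. By Lemma \ref{l:cpt}(i), this body is then a limit of polytopes with at most $k$ vertices, and so is such a polytope itself. This is impossible, since it has infinitely many facets.
\end{proof}

\section{Discussion}\label{s:disc}

For a planar distribution satisfying \eqref{P}, Theorem \ref{t:sat} shows that
\[
k^*(\mu)=\min\{k\colon\mathcal E_k(\mu)=\mathcal E_\infty(\mu)\}
\]
is finite. This is a number of archetypes determined by the distribution alone. It need not count latent types, as the normal distribution shows. For such data, the error curve used in the elbow rule eventually becomes exactly flat, both for the population and for large samples. In higher dimensions the deformation space of a minimizer remains bounded (Theorem \ref{t:rigid}), but its number of vertices can be infinite (Theorem \ref{t:real}).

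Several questions remain open.
\begin{itemize}
\item Our bound $N$ comes from compactness and is not explicit. What is $k^*$ for the standard normal distribution on $\R^2$, and is the optimal polygon regular?
\item For $d\geq3$, is the best convex fit to a normal distribution a polytope? The example of Section \ref{s:real} is tuned to its body and does not decide this.
\item The regular $k$-gon conjecture of \cite{COWX} for the uniform distribution on a disk is not affected by our results, since that distribution does not satisfy \eqref{P}.
\item Does planar saturation hold for the $p$-Wasserstein metric with $p\neq2$?
\end{itemize}

\end{document}
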